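# Uniformly Near-Bayes Gaussian Point-Process Filtering Through Silence and Wake-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fine bins, the explicit and implicit Gaussian point-process filters both overshoot exponentially after a long silence. We keep their Kalman-type update but take its linearization point from a closed-form recursion run on each channel. The resulting filter forecasts within $K\sum_i q_{c,i}$ nats per second of the exact Bayes filter, apart from a start-up constant. Here $K$ is absolute and $q_{c,i}$ is the variance per second of the $i$th log rate. The bound holds for random-walk states of any dimension and correlation, at all event rates and horizons, and at every bin width with per-bin log-rate variances at most one. The Gaussian posterior satisfies a weighted Wasserstein bound of the same order, which no Gaussian approximation improves in general and which extends to mean-reverting states. By contrast, the small-bin regret of both standard filters grows exponentially with the horizon. After a silence of length $L$, the new filter has risk $O(\log L)$ uniformly in bin width.

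**Index Terms:** Extended Kalman filter, nonlinear filtering, point processes, regret, Wasserstein distance.

## I. Introduction

Gaussian point-process filters, such as the explicit filter of Eden et al. [1] and its implicit posterior-mode counterpart [2], stand in for an intractable Bayes filter. Qin and Wang [3] showed how costly this substitution can be. In the small-bin limit, a silence of length $L$ leaves both filters with risk of order at least $e^{q_cL/9}/L$. This raises the question of whether any filter of comparable cost stays close to exact Bayes across all bin widths, rates and silences.

Existing accuracy results do not answer it. Koyama et al. [4] expand the error of Laplace–Gaussian filters in a concentration parameter, and verify their time-uniform conditions for bounded states. Picard [5] treats small observation noise, and Banerjee and Gurvich [6] treat scalar location models. Other bounds concern a single Gaussian approximation step [7], nearly linear models [8], or tracking error without comparison to the exact filter [9]. A random-walk log rate lies outside these settings, because it alternates between arbitrarily high rates and long silences with strongly non-Gaussian posteriors.

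We answer the question affirmatively:

- We construct a Gaussian filter whose regret and posterior error against exact Bayes are bounded by the accumulated log-rate variance, with a constant free of dimension, rate and bin width (Theorem 1).
- We bound the error of every linearized filter by its Taylor remainder along the true trajectory, without stability or observability assumptions (Proposition 1), and we control that remainder through silences (Proposition 2).
- We prove logarithmic wake-up risk uniformly in bin width (Proposition 3).
- We show that the posterior bound has optimal order and that the standard filters have exponential regret under their own model (Propositions 4 and 5).

Several ingredients come from earlier work. Linearizing about a separate estimator is the idea of the exogenous Kalman filter [10]. Our energy inequality is of the $H^\infty$ type known for least squares [11]. The passage from scores to Wasserstein distance follows Otto and Villani [12]; see [13] for static posteriors. The square-root recursion is a variant of inverse-square-root Fisher scaling [14], and our silence rule is motivated by the exact $1/(2t)$ law in [3]. To our knowledge, Theorem 1 and Propositions 1 and 2 are new. Appendices A–E contain complete proofs.

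## II. Model, Filters, and Scoring

We specify the multichannel model, a family of linearized filters, and four measures of distance from exact Bayes. The state $x_k\in\mathbb R^d$ and the counts in channels $i=1,\dots,p$ satisfy

$$x_k=Fx_{k-1}+w_k,\qquad \theta_{k,i}=\mu_i+\beta_i^\top x_k,\qquad C_{k,i}\sim\operatorname{Pois}(s_{k,i}),\qquad s_{k,i}=\Delta e^{\theta_{k,i}}.\tag{1}$$

The variables $x_0\sim N(\hat x_0,V_0)$ and $w_k\sim N(0,Q)$ are independent, with $V_0\succeq0$, $Q\succ0$ and $\beta_i\ne0$. Counts are independent given the state path. We write $\mathcal Y_k$ for the counts up to bin $k$, $\pi_k$ for the law of $x_k$ given $\mathcal Y_k$, and $T=n\Delta$.

Throughout, the numbers $q_i=q_{c,i}\Delta\in(0,1]$ satisfy

$$\mathbb E(\theta_{k,i}-\theta_{j,i})^2\le q_i(k-j),\qquad 0\le j\le k.\tag{2}$$

For a random walk ($F=I$) we take $q_i=\beta_i^\top Q\beta_i$. The model of [3] is the scalar random walk.

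**Linearized filters.** A *pilot* is any array of $\mathcal Y_k$-measurable numbers $r_{k,i}>0$. The tangent to the mean count at the level $r_{k,i}$ is

$$\ell_{k,i}(x)=r_{k,i}\{1+\mu_i+\beta_i^\top x-\log(r_{k,i}/\Delta)\}.$$

The associated filter $g_k=N(\hat x_k,V_k)$ predicts with $\hat x_k^-=F\hat x_{k-1}$ and $V_k^-=FV_{k-1}F^\top+Q$, and updates by

$$V_k^{-1}=(V_k^-)^{-1}+\sum_i r_{k,i}\beta_i\beta_i^\top,\qquad \hat x_k=\hat x_k^-+V_k\sum_i\beta_i\{C_{k,i}-\ell_{k,i}(\hat x_k^-)\}.\tag{3}$$

The explicit filter E takes $r_{k,i}$ to be the mean count at $\hat x_k^-$. The implicit filter I takes the mean count at $\hat x_k$.

**The piloted filter P.** Our pilot uses only the counts of its own channel. Dropping the index $i$, set $a_0=(e^{\mathbb E\theta_0}/q_c)^{1/2}$, $A_0=0$, and

$$a_k+qa_k^2=a_{k-1}+C_k,\qquad A_k=(A_{k-1}+q)\mathbf 1\{C_k=0\},\qquad r_k=\frac{q(1+a_k^2)}{\max(1,A_k)}.\tag{4}$$

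Here $a_k$ is the nonnegative root, and $A_k$ is the length of the current silence in units of $1/q_c$. This adds $O(p)$ operations per bin to the cost of E.

**Posterior error.** Let $W_k^2$ be the minimum of $\mathbb E\sum_i r_{k,i}\{\beta_i^\top(x-x')\}^2$ over couplings of $x\sim\pi_k$ and $x'\sim g_k$. This is the squared Wasserstein distance weighted by the information in one bin at the pilot rates. Let $\gamma_k$ be the smallest eigenvalue of $(V_{k+1}^-)^{-1}Q$, which measures forgetting per bin. Define

$$\mathcal W_n=\mathbb E\sum_{k=1}^nW_k^2,\qquad \mathcal K_n=\mathbb E\sum_{k=1}^n\gamma_k\operatorname{KL}(\pi_k\|g_k).$$

**Forecast regret** (for $F=I$). Let $h_{k,i}(x)$ be $\ell_{k,i}(x)$ clipped to $[r_{k,i}/2,\,2r_{k,i}]$. The plug-in forecast is Poisson with mean $\hat s_{k+1,i}=e^{q_i/2}h_{k,i}(\hat x_k)$. The best plug-in forecast has mean $\bar s_{k+1,i}=\mathbb E[C_{k+1,i}\mid\mathcal Y_k]$. Their expected log losses differ by

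$$\mathcal R_n=\mathbb E\sum_{k=1}^n\sum_iD(\bar s_{k+1,i},\hat s_{k+1,i}),\qquad D(a,b)=a\log(a/b)-a+b.$$

The mixture forecast draws independent $x'\sim g_k$ and $w\sim N(0,Q)$, and then independent Poisson counts with means $h_{k,i}(x')e^{\beta_i^\top w}$. Its regret $\mathcal M_n$ is the expected sum, over $1\le k\le n$, of the KL divergence of the exact joint law of $C_{k+1}$ given $\mathcal Y_k$ from this forecast. Thus $\mathcal M_n$ measures excess log loss against the best of all causal predictors.

## III. Uniform Accuracy

The error of P depends on how fast the log rates move, and its growth rate does not depend on their level. Define the start-up constants

$$\kappa_i=\mathbb E\bigl|(e^{\theta_{0,i}}/q_{c,i})^{1/2}-a_{0,i}\bigr|^8+\mathbb E(\log q_{c,i}-\theta_{0,i})_+^4 .$$

They are finite and independent of $\Delta$ and $T$. They vanish when the initial rate is known and is at least $q_{c,i}$.

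**Theorem 1 (Uniform accuracy).** There is an absolute constant $K$ for which the following bounds hold for every model (1)–(2) and every $n\ge1$.

(a) If $F=I$, the filter P satisfies

$$\mathcal R_n+\mathcal M_n+\mathcal W_n+\mathcal K_n\le K\sum_i(q_{c,i}T+\kappa_i).$$

(b) For arbitrary $F$, run P with $A_k\equiv0$ and put $\nu_i=\max_{k\le n}\mathbb E(\log q_{c,i}-\theta_{k,i})_+^4$. Then

$$\mathcal W_n+\mathcal K_n\le K\sum_i\{(1+\nu_i)q_{c,i}T+\kappa_i\}.$$

The theorem is the combination of Propositions 1 and 2 below. For a sampled stable linear diffusion, (2) holds with $q_{c,i}$ independent of $\Delta$, and $\nu_i$ is bounded in $\Delta$ and $T$.

The regret is eventually negligible beside the loss that no forecaster avoids. Even with $x_k$ revealed, the best plug-in forecast of channel $i$ loses $(q_i/2)\mathbb Es_{k+1,i}$ against an oracle that knows $s_{k+1,i}$. At fixed $\Delta$, these losses sum to order $e^{q_{c,i}T/2}$, while the additional loss of P is linear in $T$.

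To read the posterior bounds, consider a scalar rate near $\lambda\gg q_c$ with fine bins. The steady state of (3) has $V\approx(q_c/\lambda)^{1/2}$ and $\gamma\approx q/V$. The bounds then correspond to an unweighted squared Wasserstein error of order $V^2$ and a KL divergence of order $V$.

## IV. Linearization

A single quantity, which does not involve the exact filter, controls all four errors. Define the tangent remainder at the true state and its cost by

$$\rho_{k,i}=s_{k,i}-\ell_{k,i}(x_k)\ge0,\qquad \mathcal L_n=\mathbb E\sum_{k=1}^n\sum_i\frac{\rho_{k,i}^2}{r_{k,i}}.$$

**Proposition 1 (Linearization bound).** For every pilot and every $F$,

$$\mathcal W_n\le4\mathcal L_n,\qquad \mathcal K_n\le\tfrac12\mathcal L_n.$$

If $F=I$, then also $\mathcal R_n\le21\mathcal L_n$ and $\mathcal M_n\le67\mathcal L_n$.

*Sketch.* Integration by parts on the whole state path shows that the scores of $\pi_k$ and $g_k$ differ by $-V_k^{-1}\mathbb E[\xi_k\mid x_k,\mathcal Y_k]$. Here $\xi_k$ is the output of the Kalman recursion driven by the remainders $\rho$. That recursion satisfies an energy inequality for every sequence of weights, so the remainders cannot be amplified over time. ∎

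The proposition also applies to E and I. For P, $\mathcal L_n$ is a sum of single-channel terms. It can therefore be estimated by simulating the model and (4), without computing any posterior.

## V. Silence

The pilot (4) costs $O(q)$ per bin on average, both at high rates and in silence.

**Proposition 2 (Cost of the pilot).** In each case of Theorem 1, $\mathcal L_n$ is bounded by the right side displayed there.

*Sketch.* The error of $a_k$ as an estimate of $u_k=(s_k/q)^{1/2}$ obeys an exact linear recursion, and is of order $\sqrt{1+u_k}$ in $L^8$. At high rates the log-rate error $\delta$ is therefore of order $u_k^{-1/2}$, and the cost is of order $s_k\delta^4\asymp q$. Two separate estimates handle silence, one for rates below the pilot and one for rates above it. ∎

The following heuristic, not used in the proof, explains the denominator in (4). After $t$ silent seconds the log rate has typically fallen by $\sqrt{q_ct}$, so a pilot rate $\hat\lambda$ costs about $\hat\lambda q_ct$ per second. With probability of order $1/(q_ct)$ the true rate is back near $q_c$, which adds about $q_c/(\hat\lambda t)$. Both terms are $O(q_c)$ only if $\hat\lambda\asymp1/t$. This is the decay of the exact predictive mean, whereas E and I decay like $6/(q_ct^2)$ [3].

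## VI. Wake-Up

In the forced-silence experiment of [3], P has the joint bound in bin width and silence length that E and I lack.

**Proposition 3 (Uniform wake-up risk).** Run the scalar random-walk filter P on a silence of length $L$, followed by $H$ independent $\operatorname{Pois}(m)$ counts with $m=\Lambda\Delta$. Its expected excess plug-in loss over these $H$ bins, against the rate $\Lambda$, is at most

$$\frac{m(1-e^{-Hm})}{1-e^{-m}}\log(1+q_cL)+K',\tag{5}$$

where $K'$ depends only on $q_c$, $\Lambda$, $a_0$ and $\tau=H\Delta$.

The coefficient in (5) is at most $\Lambda\tau$. It is half the fixed-bin coefficient of the implicit filter [3, Prop. 3]. For $q_c=0.2$/s and $L=600$ s, in the small-bin limit, one event leaves the forecast of P below 1/s. The value for E and I is about $2\times10^{13}$/s [3].

## VII. Lower Bounds

The order of the Wasserstein bound cannot be improved by any Gaussian law, and neither standard filter attains the regret bound. Both statements concern the scalar random walk with fixed $q_c$ and a fixed prior.

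**Proposition 4 (Optimal order).** There are $c_0,T_0>0$ with the following property. If $\Delta\le1/q_c$ and $k\Delta\ge T_0$, every Gaussian law with $\mathcal Y_k$-measurable parameters has expected squared Wasserstein distance at least $c_0q$ from $\pi_k$, under the weight $r_k$ of (4).

**Proposition 5 (Regret of E and I).** Let E or I forecast with its median readout $\Delta e^{\theta^-}$, where $\theta^-$ is its predicted log rate. As $T\to\infty$,

$$\liminf_{\Delta\downarrow0,\ n\Delta=T}\mathcal R_n\ge\exp\{(1/9-o(1))\,q_cT\}.$$

Proposition 5 follows from the overshoot estimates of [3], once a long silence is shown to be likely enough under the model itself.

## VIII. Conclusion

A Gaussian point-process filter can stay uniformly close to exact Bayes if its linearization point comes from a suitable pilot. The multivariate filtering problem then reduces to single-channel tracking problems, which a square-root recursion with a $1/t$ silence rule solves.

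The accuracy bounds are in expectation under a correctly specified model, and the forecast bounds are proved only for random walks. The constants of Proposition 1 are small, but our proof of Proposition 2 gives a very large $K$, and we report no experiments. When many channels observe a low-dimensional state, we leave open whether a joint pilot can replace $\sum_iq_{c,i}$ by $d\max_iq_{c,i}$.

## Appendix A. Conventions

This appendix fixes notation and states two standard tools. The letter $K$ denotes absolute constants that may change between lines. The matrix $B$ has rows $\beta_i^\top$, $R_k=\operatorname{diag}(r_{k,i})$, and $\|z\|_M^2=z^\top Mz$.

*Gaussian logarithmic Sobolev inequality* [15]. If $\pi$ has a smooth positive density and $g=N(\hat x,V)$, then $\operatorname{KL}(\pi\|g)\le\frac12\mathbb E_\pi\|\nabla\log(\pi/g)\|_V^2$.

*Length of a flow* [16, Thm. 8.3.1]. Suppose a weakly continuous curve $\mu_t$ of laws with finite second moments solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ in distributions. Then the quadratic Wasserstein distance between $\mu_0$ and $\mu_t$ is at most $\int_0^t\|v_u\|_{L^2(\mu_u)}\,du$.

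## Appendix B. Linearization

This appendix proves Proposition 1. We may assume $\mathcal L_n<\infty$. Define

$$\xi_0=0,\qquad \xi_k^-=F\xi_{k-1},\qquad \xi_k=\xi_k^-+V_kB^\top(\rho_k-R_kB\xi_k^-),\tag{6}$$

and put $y_k=R_k^{1/2}B\xi_k$ and $\eta_k=R_k^{-1/2}\rho_k$. Then $\mathcal L_n=\mathbb E\sum_{k\le n}|\eta_k|^2$. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal Y_k]$.

*Step 1: a Stein identity.* We claim that for every smooth $f$ that is bounded with bounded gradient,

$$\mathbb E_k[(x_k-\hat x_k+\xi_k)f(x_k)]=V_k\,\mathbb E_k\nabla f(x_k).\tag{7}$$

Fix the counts up to bin $k$, so that $r_1,\dots,r_k$ are constants. Put $\delta_{j,i}=\log(s_{j,i}/r_{j,i})$. In the log likelihood, replace each term $-r_{j,i}e^{\delta_{j,i}}$ by $-r_{j,i}(1+\delta_{j,i}+\delta_{j,i}^2/2)$. The resulting posterior of $X=(x_1,\dots,x_k)$ is a Gaussian $N(\hat X,\Sigma)$. Its Kalman recursion is (3), so its last marginal is $g_k$.

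The exact posterior density of $X$ is proportional to

$$\exp\{-\tfrac12\|X-\hat X\|_{\Sigma^{-1}}^2-\Psi(X)\},\qquad \Psi=\sum_{j\le k}\sum_ir_{j,i}\bigl(e^{\delta_{j,i}}-1-\delta_{j,i}-\tfrac12\delta_{j,i}^2\bigr),$$

and $\nabla_{x_j}\Psi=B^\top\rho_j$. Poisson probabilities are at most one, so this density is bounded by a multiple of the Gaussian prior density. Integration by parts is therefore justified, and gives

$$\mathbb E_k[\{\Sigma^{-1}(X-\hat X)+\nabla\Psi\}f(x_k)]=\mathbb E_k\nabla_Xf(x_k).$$

Multiply by $\Sigma$ and take the last block. This yields (7) with $\sum_j\Sigma_{kj}B^\top\rho_j$ in place of $\xi_k$.

For fixed vectors $b_j$, the sum $\sum_j\Sigma_{kj}b_j$ is the change in $\hat x_k$ when $b_j^\top x_j$ is added to the quadratic log likelihood of each bin $j$. By (3), that change obeys (6) with $b_j$ in place of $B^\top\rho_j$. These two linear maps of $(b_j)$ coincide, so $\sum_j\Sigma_{kj}B^\top\rho_j=\xi_k$ on every state path. This proves (7).

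*Step 2: an energy inequality.* Put $e_k=\|\xi_k\|^2_{V_k^{-1}}$ and $e_k^-=\|\xi_k^-\|^2_{(V_k^-)^{-1}}$. By (3) and (6),

$$(V_k^-)^{-1}(\xi_k-\xi_k^-)=B^\top R_k^{1/2}(\eta_k-y_k).$$

Convexity of the squared norm gives

$$e_k^-\ge\|\xi_k\|^2_{(V_k^-)^{-1}}-2y_k^\top(\eta_k-y_k)=e_k+|y_k-\eta_k|^2-|\eta_k|^2 .$$

Also $FV_kF^\top=V_{k+1}^--Q\preceq(1-\gamma_k)V_{k+1}^-$. Hence $(V_{k+1}^-)^{-1/2}FV_k^{1/2}$ has squared operator norm at most $1-\gamma_k$, and $e_{k+1}^-\le(1-\gamma_k)e_k$. Summing from $e_1^-=0$, we obtain on every path

$$\sum_{k\le n}\bigl(\gamma_ke_k+|y_k-\eta_k|^2\bigr)\le\sum_{k\le n}|\eta_k|^2.\tag{8}$$

In particular, $\mathbb E\sum_{k\le n}|y_k|^2\le4\mathcal L_n$.

*Step 3: relative entropy.* Since $Q\succ0$, $\pi_k$ has a smooth positive density. Applying (7) to compactly supported $f$ gives

$$\nabla\log(\pi_k/g_k)(x_k)=-V_k^{-1}\mathbb E_k[\xi_k\mid x_k].$$

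The logarithmic Sobolev and Jensen inequalities yield $\operatorname{KL}(\pi_k\|g_k)\le\frac12\mathbb E_ke_k$. By (8), $\mathcal K_n\le\mathcal L_n/2$.

*Step 4: transport.* Given $\mathcal Y_k$, draw $G\sim N(0,V_k)$ independently of the state path and set

$$X_t=\hat x_k+e^{-t}(x_k-\hat x_k)+\sqrt{1-e^{-2t}}\,G.$$

Differentiate $\mathbb E_kf(X_t)$ for a smooth $f$ with bounded derivatives. Gaussian integration by parts turns the $G$ term into $e^{-2t}\mathbb E_k\operatorname{tr}\{V_k\nabla^2f(X_t)\}$. By (7), the $x_k-\hat x_k$ term contains the same trace with the opposite sign. What remains is

$$\frac d{dt}\mathbb E_kf(X_t)=e^{-t}\,\mathbb E_k[\xi_k^\top\nabla f(X_t)].$$

Take $f(x)=\varphi(R_k^{1/2}Bx)$ for test functions $\varphi$. The law of $R_k^{1/2}BX_t$ then solves the continuity equation with velocity $e^{-t}\mathbb E_k[y_k\mid R_k^{1/2}BX_t]$. Since $X_0\sim\pi_k$ and $X_t$ converges in $L^2$ to a variable with law $g_k$, the length bound gives $W_k^2\le\mathbb E_k|y_k|^2$. Hence $\mathcal W_n\le4\mathcal L_n$.

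*Step 5: forecasts.* Let $F=I$ and suppress the indices $k,i$. Elementary calculus gives

$$\operatorname{dist}(t,[\tfrac12,2])\le\tfrac32(t-1-\log t),\qquad t>0.$$

Thus $\operatorname{dist}(s,[r/2,2r])\le\frac32\rho$. For any $s'>0$ and any $x$, the inequality $D(a,b)\le(a-b)^2/b$ and the contraction property of clipping give

$$D(s',h(x))\le\frac2r\Bigl\{|s'-\ell(x)|+\operatorname{dist}(s',[r/2,2r])\Bigr\}^2.\tag{9}$$

For the plug-in forecast, take $s'=\mathbb E_ks$ and $x=\hat x_k$. The distance term is at most $\frac32\mathbb E_k\rho$ by convexity. Identity (7) with $f=1$ gives $s'-\ell(\hat x_k)=\sqrt r\,\mathbb E_k(\eta-y)$. Moreover $\bar s_{k+1}=e^{q/2}s'$, and $D$ is homogeneous of degree one. The inequalities of Jensen and Minkowski, together with (8), give

$$\mathcal R_n\le2\sqrt e\,(1+\tfrac32)^2\mathcal L_n\le21\mathcal L_n.$$

The exact predictive law is the mixture of Poisson laws with means $s_{k,i}e^{\beta_i^\top w}$. Couple $x_k\sim\pi_k$ optimally with $x'\sim g_k$, and use the same independent $w$ in both forecasts. By joint convexity, their KL divergence is at most $\sqrt e\,\mathbb E_k\sum_iD(s_{k,i},h_{k,i}(x'))$. In (9), use $|s-\ell(x')|\le\rho+r|\beta^\top(x_k-x')|$. Then

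$$\mathcal M_n\le2\sqrt e\,\bigl(\sqrt{\mathcal W_n}+\tfrac52\sqrt{\mathcal L_n}\bigr)^2\le67\mathcal L_n.\qquad∎$$

## Appendix C. Silence

This appendix proves Proposition 2 through three lemmas. Fix a channel, drop its index, and put

$$t_k=\frac{s_k}q,\qquad u_k=\sqrt{t_k},\qquad v_k=(-\log t_k)_+,\qquad \zeta_k=\frac{|a_k-u_k|}{\sqrt{1+u_k}}.$$

In this notation, $\kappa=\mathbb E|u_0-a_0|^8+\mathbb Ev_0^4$.

### 1. Tracking the square root

**Lemma 1.** Under (2), $\mathbb E\zeta_k^8\le K(1+e^{-qk}\,\mathbb E|u_0-a_0|^8)$.

*Proof.* Fix $k\ge1$, and let $\|\cdot\|_*$ be the conditional $L^8$ norm given $\theta_k$.

*Step 1: backward increments.* Put $X_j=\theta_{k-j}-\theta_k$, and let $Z$ be the standardized $\theta_k$. Gaussian regression and (2) give $|X_j|\le\sqrt{qj}\,Y_j$, where $Y_j=1+|Z|+|Z_j|$ and $Z_j$ is standard normal and independent of $Z$.

The variable $U=\|Y_je^{Y_j^2/100}\|_*\ge1$ does not depend on $j$. It satisfies $\mathbb EU^8\le K$, because $8Y_j^2/100\le0.24(1+Z^2+Z_j^2)$. From $\sqrt{qj}\,Y_j\le25qj+Y_j^2/100$ we get

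$$\|e^{X_j}\|_*\le Ue^{25qj},\qquad \|e^{X_j}-1\|_*\le U\sqrt{qj}\,e^{25qj}.\tag{10}$$

*Step 2: an exact linear recursion.* Put $M=e^{50}$, $c=u_k+M$ and $\omega=(1+qc)^{-1}$. Because $q\le1$, we have $1+qc\ge(1+M)^q\ge e^{50q}$. Hence

$$e^{25qj}\le\omega^{-j/2}.\tag{11}$$

Equation (4) is equivalent to

$$\{1+q(a_l+c)\}(a_l-c)=(a_{l-1}-c)+C_l-qc^2.$$

Let $\alpha_j=\prod_{l=k-j}^k\{1+q(a_l+c)\}^{-1}$. These weights decrease in $j$ and satisfy $\alpha_j\le\omega^{j+1}$. Iterating,

$$a_k-c=\alpha_{k-1}(a_0-c)+\sum_{j<k}\alpha_j\bigl\{(C_{k-j}-s_{k-j})+qu_k^2(e^{X_j}-1)-q(c^2-u_k^2)\bigr\}.\tag{12}$$

*Step 3: bias, drift and initial terms.* The last part of the sum is at most $2Mqc\sum_{j\ge0}\omega^{j+1}=2M$ in absolute value.

For the middle part, Cauchy–Schwarz gives $\sum_{j\ge1}\sqrt j\,z^j\le z(1-z)^{-3/2}$ for $0<z<1$. Also $1-\sqrt\omega\ge qc\omega/2$. By (10) and (11), this part has conditional norm at most

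$$Uc^2q^{3/2}\sum_{j\ge1}\sqrt j\,\omega^{1+j/2}\le2^{3/2}U\sqrt c.$$

The initial term is at most $e^{-qk}|a_0-u_0|+M+\omega^kc\,|e^{X_k}-1|$ in absolute value. The last summand has conditional norm at most $Uc\sqrt{qk}\,\omega^{k/2}\le U\sqrt c$, since $\omega^{-k}\ge qck$.

*Step 4: Poisson noise.* Split the lags $0\le j<k$ into blocks $lJ\le j<(l+1)J$, where $J=\lceil1/(qc)\rceil$. Then

$$\omega^J\le\tfrac12,\qquad q(J-1)\le1/c,\qquad qJ\le1/(c\omega).$$

The weights $\alpha_j$ depend on the counts, but they are monotone. By Abel summation, block $l$ therefore contributes at most $\omega^{1+lJ}$ times the largest absolute partial sum of $C_{k-j}-s_{k-j}$ within that block.

Given the state path, these are independent centered Poisson variables. By Doob's inequality, the maximum has $L^8$ norm at most $K(1+\sqrt{S_l})$, where $S_l$ is the sum of $s_{k-j}$ over the block. By (10) and (11),

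$$\|S_l\|_*\le qJc^2\,Ue^{25/c}\,\omega^{-lJ/2}\le2Uc\,\omega^{-1-lJ/2}.$$

The contribution of block $l$ thus has conditional norm at most $KU\sqrt c\,\omega^{3lJ/4}\le KU\sqrt c\,2^{-3l/4}$, which is summable in $l$.

Collecting the terms of (12), we have $|a_k-u_k|\le e^{-qk}|a_0-u_0|+\Xi$ with $\|\Xi\|_*\le KU\sqrt{1+u_k}$. Divide by $\sqrt{1+u_k}$ and take eighth moments. ∎

### 2. The cost of one bin

**Lemma 2.** If $r=q(1+a^2)/\max(1,A)$ with $a,A\ge0$, then

$$\frac{\rho^2}r\le Kq\Bigl\{1+\zeta^8+\frac{v^4}{(1+A)^2}+At^2\,\mathbf 1\{A>1\}\Bigr\}.$$

*Proof.* Put $b=1+a^2$, $\bar A=\max(1,A)$ and $\hat t=b/\bar A$, so that $\rho/q=t-\hat t-\hat t\log(t/\hat t)$. This is at most $t$ when $t\ge\hat t$, and at most $\hat t(\log b+v)$ otherwise. Using $\log^2b\le b$, we obtain

$$\frac{\rho^2}{qr}\le\bar At^2+3b^2+\frac{v^4}{\bar A^2}.$$

Since $a\le u+(1+u+\zeta^2)/2$, we have $b^2\le K(1+t^2+\zeta^8)$. This proves the lemma when $A>1$, and also whenever $t^2\le K(1+\zeta^8)$.

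Now let $A\le1$, so that $\hat t=b$, and note that $|\sqrt b-u|\le(1+\zeta)\sqrt{1+u}$. If $|\sqrt b-u|>u/2$, then $u\le K(1+\zeta)^2$, and the preceding case applies. Otherwise $u\ge2/3$ and $|\log(t/b)|\le4|\sqrt b-u|/u\le2$. Taylor's theorem then gives

$$\frac{\rho^2}{qr}\le Kb\log^4(t/b)\le K(1+\zeta)^4\frac{(1+u)^2}{u^2}\le K(1+\zeta^8).\qquad∎$$

### 3. Two silence estimates

**Lemma 3.** For a random walk and $n\ge1$,

$$q\sum_{k\le n}\mathbb E\frac{v_k^4}{(1+A_k)^2}\le K(qn+\mathbb Ev_0^4),\qquad q\sum_{k\le n}\mathbb E\bigl[A_kt_k^2\,\mathbf 1\{A_k>1\}\bigr]\le Kqn.$$

*Proof.* Let $\mathcal F_k$ contain the states and counts up to bin $k$.

*Step 1: rates below the pilot.* Put $\Phi_k=v_k^4/(1+A_k)$ and $G_k=v_k^2/(1+A_k)$. By (4),

$$\Phi_{k+1}\le\frac{v_{k+1}^4}{1+A_k+q}+v_{k+1}^4\mathbf 1\{C_{k+1}>0\}.$$

Given the state, a positive count has probability at most $qt_{k+1}$. The last term therefore has conditional mean at most $q\sup_{v\ge0}v^4e^{-v}\le5q$.

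Since $v_{k+1}\le|v_k-(\theta_{k+1}-\theta_k)|$, we have $\mathbb E[v_{k+1}^4\mid\mathcal F_k]\le v_k^4+6qv_k^2+3q^2$. Using $(1+A+q)^{-1}\le(1+A)^{-1}-\frac q2(1+A)^{-2}$, we obtain

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+q\bigl(8+6G_k-\tfrac12G_k^2\bigr)\le\Phi_k+q\bigl(44-\tfrac14G_k^2\bigr).$$

Summing expectations over $0\le k\le n$ proves the first bound.

*Step 2: rates above the pilot.* Let $N=\lfloor1/q\rfloor$, so that $\frac12<qN\le1$. For $l\ge0$, put $S_j=\theta_{l+j}-\theta_l$ and $I=q\sum_{j=1}^Ne^{S_j}$. By Jensen's inequality, $I\ge\frac12e^{\bar S}$, where $\bar S$ is the average of the $S_j$. Both $\bar S$ and $S_N$ are centered Gaussians of variance at most one, independent of $\mathcal F_l$. Since $t^2e^{-tI}\le\min(t/I,\,2/I^2)$,

$$\mathbb E\bigl[t_{l+N}^2\mathbf 1\{C_{l+1}=\dots=C_{l+N}=0\}\mid\mathcal F_l\bigr]=\mathbb E\bigl[t_l^2e^{2S_N-t_lI}\mid\mathcal F_l\bigr]\le K\min(t_l,1).\tag{13}$$

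If $A_k>1$, then $k>N$, the last $N$ bins are empty, and $A_k\le1+A_{k-N}$. Hence the left side of the second bound is at most

$$Kq\sum_{l=1}^n\mathbb E[(1+A_l)\min(t_l,1)].$$

The next increment is positive with probability one half, so

$$\Pr(C_{l+1}>0\mid\mathcal F_l)\ge\tfrac12(1-e^{-qt_l})\ge\tfrac14q\min(t_l,1).$$

It follows that

$$q\sum_{l=1}^n\mathbb E[A_l\min(t_l,1)]\le4\,\mathbb E\sum_{l=1}^nA_l\mathbf 1\{C_{l+1}>0\}\le4qn.$$

The last step holds because the sum is $q$ times the total number of bins in disjoint completed silences. ∎

### 4. Proof of Proposition 2

Lemma 1 and $q\sum_{k\ge1}e^{-qk}\le1$ give $q\sum_{k=1}^n\mathbb E\zeta_k^8\le K(qn+\kappa)$. Now sum Lemma 2 over the bins. In case (a), Lemma 3 bounds the two remaining terms. In case (b), $A_k=0$, so the only remaining term is $q\sum_k\mathbb Ev_k^4\le\nu qn$. Summing over channels and using $q_in=q_{c,i}T$ proves Proposition 2, and with it Theorem 1. ∎

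## Appendix D. Wake-Up

This appendix proves Proposition 3 from pathwise bounds on the forecast. Let $N\sim\operatorname{Pois}(\Lambda\tau)$ be the count in the window. By (4), $a_k\le a_0+N$. Because of the clipping, the forecast rate $\hat\lambda_j=\hat s_j/\Delta$ for the $j$th bin of the window satisfies

$$\frac{q_c}{2(1+q_c\tau)(1+q_cL)^{\chi_j}}\le\hat\lambda_j\le4q_c\{1+(a_0+N)^2\}.$$

Here $\chi_j$ indicates that the first $j-1$ bins of the window are empty. The expected excess loss of bin $j$ is $\Delta\,\mathbb ED(\Lambda,\hat\lambda_j)$, and $\mathbb E\chi_j=e^{-(j-1)m}$. Summing over $j\le H$ gives (5) with

$$K'=4q_c\tau\{1+\mathbb E(a_0+N)^2\}+\Lambda\tau\log_+\frac{2\Lambda(1+q_c\tau)}{q_c}.\qquad∎$$

## Appendix E. Lower Bounds

This appendix proves Propositions 4 and 5. We identify the scalar state with $\theta$.

### 1. Proof of Proposition 4

For $qk\ge1$, (4) gives $r_k\ge1/k$. If the claim fails, there is a sequence of pairs $(\Delta,k)$ with $qk\to\infty$, and of Gaussian laws whose expected unweighted squared distance from $\pi_k$ is $o(qk)$. Rescale by $\sqrt{qk}$ and put $\Theta=\theta_k/\sqrt{qk}$. The quantile coupling gives

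$$\mathbb E(\Theta-b-\sigma Z)^2\to0,\tag{14}$$

where $b$ and $\sigma\ge0$ are $\mathcal Y_k$-measurable, and $Z$ is standard normal and independent of $\mathcal Y_k$. In particular, $\mathbb Eb^2$ stays bounded.

Let $S$ be the event that bins $\lfloor k/2\rfloor+1,\dots,k$ are empty. By Brownian scaling, with probability bounded away from zero, $\theta_j\le-\sqrt{qk}$ in all these bins. Their total conditional mean count is then at most $k\Delta e^{-\sqrt{qk}}\to0$. Hence $\liminf\Pr(S)>0$.

By (13), $\mathbb E[t_k^2\mathbf 1_S]\le K$ for large $qk$, so $\Pr(S,\Theta>\frac12)\to0$. With (14), this gives $\Pr(S,\,b+\sigma Z>1)\to0$. For any $\varepsilon,M>0$, that probability is at least

$$\Pr(S,\ \sigma>\varepsilon,\ |b|\le M)\,\Pr\{Z>(M+1)/\varepsilon\}.$$

Since $\mathbb Eb^2$ is bounded, $\sigma\mathbf 1_S\to0$ in probability. By (14), $(\Theta-b)\mathbf 1_S\to0$ in probability as well.

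On $S$, however, $b$ equals a function $b'$ of the first $\lfloor k/2\rfloor$ counts. Given $\mathcal F_{\lfloor k/2\rfloor}$, the variable $\Theta$ is Gaussian with variance at least $\frac12$. Thus $\Pr(|\Theta-b'|\le\varepsilon)\le2\varepsilon$, and so $\limsup\Pr(S)\le2\varepsilon$ for every $\varepsilon>0$. This is a contradiction. ∎

### 2. Proof of Proposition 5

Realize all bin widths from one Cox process with Brownian log rate $\theta_t$. We use two results of [3, Lemmas 3 and 4, with the asymptotics following Lemma 4].

- On a fixed finite event path, E and I converge as $\Delta\downarrow0$ to one continuous-time filter, uniformly on closed intervals that avoid the events.
- If the first event occurs at a large time $L$ and no other occurs by $L+1$, the rate of that filter has integral at least $c_1e^{q_cL/9}/L$ over $[L,L+1]$, with $c_1>0$ independent of $L$.

Let $\chi_k=\mathbf 1\{C_1+\dots+C_k=1\}$. At most one index $k$ has $\chi_kC_{k+1}>0$, and $C\le\mathbf 1\{C>0\}+C(C-1)$. Therefore

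$$\mathbb E\sum_{k\le n}\chi_k\bar s_{k+1}=\mathbb E\sum_{k\le n}\chi_kC_{k+1}\le1+\sum_{k\le n}\mathbb Es_{k+1}^2\to1\qquad(\Delta\downarrow0).$$

Let $\Omega_T$ be the event that $[0,T]$ contains exactly one event and that it lies in $[T-2,T-1]$. From $D\ge0$, $D(a,b)\ge b/2-a$ and Fatou's lemma, for some $c_2>0$ and all large $T$,

$$\liminf_{\Delta\downarrow0}\mathcal R_n\ge c_2\Pr(\Omega_T)\,\frac{e^{q_cT/9}}T-1.$$

It remains to show that

$$\Pr(\Omega_T)=\mathbb E\Bigl[\exp\Bigl(-\int_0^Te^{\theta_t}dt\Bigr)\int_{T-2}^{T-1}e^{\theta_t}dt\Bigr]\ge e^{-o(T)}.$$

Fix $\varepsilon>0$. Change measure so that $\theta_t=\theta_0-2\varepsilon t+W_t$ on $[0,T]$, where $W$ is Brownian motion with variance rate $q_c$. For some $b$ independent of $T$, the event

$$\{|\theta_0|\le b,\ |W_t|\le b+\varepsilon t\text{ for all }t\le T\}$$

has probability at least one half under the new measure. On this event, $\int_0^Te^{\theta_t}dt\le e^{2b}/\varepsilon$ and $e^{\theta_t}\ge e^{-2b-3\varepsilon T}$. The Cameron–Martin density of the original measure is at least $\exp\{-(2\varepsilon b+4\varepsilon^2T)/q_c\}$ there. Hence $\Pr(\Omega_T)\ge c_\varepsilon e^{-(3\varepsilon+4\varepsilon^2/q_c)T}$, and $\varepsilon$ is arbitrary. ∎
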